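# Re-Planning Too Often: The Critical Re-Planning Period in Model Predictive Control of Driftless Underactuated Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictive control (MPC) with an imperfect world model is usually analyzed as a trade-off: each skipped re-plan saves computation and costs performance. We show that this order can reverse at high frequency. We consider smooth, driftless, underactuated systems with reversible actions, controlled by a memoryless planner that returns nearly shortest paths to the goal. Let $\delta$ be the size of a fixed smooth model error, and let $r\ge2$ be the length of the Lie brackets needed for controllability. The critical re-planning period has order $\delta^{1/(r-1)}$.

Below this period, every such model admits an error of size $\delta$, and a planner that is optimal up to a vanishing fraction of one period, for which the controller oscillates forever. The planner can be exactly optimal if the model has a translation symmetry in a direction that needs brackets of length $r$. Under that symmetry, deviation triggers also fail when their threshold is below order $\delta^{r/(r-1)}$. Above these values, the controller converges at finite cost, with a number of plans logarithmic in the target accuracy. Convergence holds for all sufficiently accurate planners exactly when the model has maximal growth, and for every model after the plans near the goal are corrected. For the nonholonomic integrator, failure occurs from an open set of initial states.

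## 1 Introduction

This paper asks how often MPC should re-plan when its world model is slightly wrong. The standard answer is as often as computation allows. Regret analyses take step-wise re-planning as the reference (Lin et al., 2022) and charge a penalty for reusing a plan. AdaReP (Cheng et al., 2026) follows this view. Its bounds grow with the reuse length and the deviation threshold, and it tightens the threshold when prediction errors rise. Yet its real-robot experiments report no loss of success after more than 80% of the planner's queries are removed.

Those experiments involve slow manipulation, where the state moves only when an action is applied and there are fewer inputs than state variables. This motivates the study of driftless underactuated systems. The perturbation bounds behind the regret analyses do not apply to such systems near a goal: a small sideways offset $\tau$ needs a maneuver of length $\tau^{1/r}$, so the plan is not Lipschitz in the state.

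We show that more re-planning can be harmful here. Our **key idea** is that a model error can make the planner undo its own maneuver. The shortest way to remove a sideways offset is a loop, as in parallel parking. A loop of length $s$ moves the state sideways by only $s^r$, while executing a piece of length $\ell$ produces a prediction error of up to $\delta\ell$. If this error equals the offset, the best new plan runs the same loop backward. Doing so cancels both the motion and the error, and the cycle repeats. The balance $\delta\ell\approx\ell^r$ gives the critical period.

Related effects are known in nonlinear control. Lizárraga et al. (1999) showed that continuous homogeneous stabilizers can be destabilized by arbitrarily small model errors. Morin & Samson (1999) and Lucibello & Oriolo (2001) obtained robust stabilization by repeating specially designed open-loop maneuvers. Our use of iterated integrals near the goal is the idea of Morin & Samson. Sontag (1999) showed that slow enough sampling protects discontinuous feedback against measurement errors; here the state is measured exactly. For MPC of nonholonomic systems with an exact model, see Müller & Worthmann (2017) and Coron et al. (2020). To our knowledge, earlier work neither determines how often a shortest-path planner may be called nor identifies the systems on which it can be used as a black box.

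We make three contributions:

- We determine the critical re-planning period up to constants and, under a translation symmetry, the critical deviation threshold.
- We characterize the models on which every sufficiently accurate planner converges above the critical period. For these models we give a guard that makes any trigger converge for small $\delta$, without knowledge of $\delta$ or $r$.
- For the nonholonomic integrator with its exact planner, we give explicit ranges of periods and thresholds that fail from an open set of initial states.

## 2 Preliminaries

**Model and True System.** The world model and the true system are
$$\dot x=F(x)u,\qquad \dot x=F^*(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m .$$
The goal is the origin. We write $F_1,\dots,F_m$ for the columns of $F$ and assume the following throughout.

**Assumption 2.1.** *$F$ is smooth and globally Lipschitz, and $F(0)$ has rank $m<n$. The Lie brackets of $F_1,\dots,F_m$ of length at most $r$ span $\mathbb R^n$ at every point. At the goal, those of length at most $r-1$ span a proper subspace $\mathcal D$.*

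Thus $r\ge2$. The true system *has error $\delta$* if $F^*$ is smooth and all derivatives of $F^*-F$ of orders $0,\dots,r-1$ are bounded by $\delta$. We fix a bound $D$ on the norm of the initial state. The constants $c,C,K,\delta_0>0$ depend only on $F$ and $D$, and $c,C$ may change between occurrences.

Two further properties appear in some of the results.

- $F$ has **maximal growth** if $\dim\mathcal D$ equals the dimension of the space of formal Lie polynomials of degree at most $r-1$ in $m$ letters. In other words, the shorter brackets satisfy no accidental linear relation at the goal.
- A **cyclic direction** is a unit vector $e\notin\mathcal D$ such that $F(x+\theta e)=F(x)$ for all $x$ and $\theta$.

The unicycle ($r=2$) and the curvature-steered car ($r=3$) have both properties, with $e$ the sideways translation. Every model with $r=2$ has maximal growth. Two-input chained systems with $n\ge5$ do not.

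**Model Predictive Control.** A *control of length $s$* is a measurable map $u:[0,s]\to\mathbb R^m$ with $\|u(t)\|=1$. It takes $x$ to $\Phi_u(x)$ in the model and to $\Phi^*_u(x)$ in the true system. Its *reverse* $t\mapsto-u(s-t)$ inverts both maps.

Let $d(x,y)$ be the least length of a control that takes $x$ to $y$ in the model, and let $d(x)=d(x,0)$. A *plan* for $x$ is a control with $\Phi_u(x)=0$. A *planner* assigns a plan to each state. It is *optimal* if the plan always has length $d(x)$, and *$\ell$-accurate* if the length is always at most
$$d(x)+\min\{d(x),\ell/4\}.$$

The controller calls the planner, executes an initial part of the plan on the true system, and repeats. It always re-plans when a plan ends.

**Definition 2.2** (Re-planning rules).

- *The **period-$\ell$ rule** re-plans after executing length $\ell$.*
- *The **threshold-$\epsilon$ rule** re-plans when the Euclidean distance between the true and the predicted state reaches $\epsilon$.*
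- *A rule is **$\ell$-committed** if it executes each plan for length at least $\ell$, or to its end if it is shorter.*

The first two rules are continuous-time counterparts of the fixed-step and fixed-threshold controllers of Cheng et al. (2026).

**Measuring Performance and Computation.** The cost is the total length of executed control. For small $\delta$ the offline optimum is finite, by Theorem 3.2, so a controller that oscillates forever has regret linear in time. Computation is the number of planner calls.

## 3 Methodology

### 3.1 Theoretical Analysis

Table 1 summarizes the main results. The proofs are in Appendices A and B.

*Table 1: Critical values for small $\delta$. The last column assumes an accurate planner, and either maximal growth or corrected plans near the goal.*

| Rule | Can oscillate forever (Theorem 3.1) | Always converges (Theorem 3.2) |
|:--|:--|:--|
| Period $\ell$ | $\ell\le c\,\delta^{1/(r-1)}$ | $\ell\ge C\,\delta^{1/(r-1)}$ |
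| Threshold $\epsilon$ | $\epsilon\le c\,\delta^{r/(r-1)}$, given a cyclic direction | $\epsilon\ge C\,\delta^{r/(r-1)}$ |

**Theorem 3.1** (Frequent re-planning fails). *Let $0<\delta\le\delta_0$.*

*(a) Let $0<\ell\le c\,\delta^{1/(r-1)}$. There are a true system with error $\delta$, an $\ell$-accurate planner, and states $x\neq x'$ with $d(x),d(x')\ge\ell$, such that the period-$\ell$ rule started at $x$ moves back and forth between $x$ and $x'$ forever. The difference $F^*-F$ is a constant matrix. The planner is optimal except at $x'$, where its excess length is at most $C\ell^{1+1/r}$.*

*(b) Suppose that $F$ has a cyclic direction. Then the planner in (a) can be taken optimal. Moreover, for every $0<\epsilon\le c\,\delta^{r/(r-1)}$ there are a true system with error $\delta$, an optimal planner, and two distinct nonzero states between which the threshold-$\epsilon$ rule moves forever.*

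The plans used at the two states in (b) are proper final segments of shortest paths. If such segments are the unique shortest paths between their endpoints, then (b) holds for *every* optimal planner. This is the case for the unicycle, whose shortest paths are all analytic and therefore cannot branch.

**Theorem 3.2** (Commitment succeeds). *Let $0<\delta\le\delta_0$ and $C\delta^{1/(r-1)}\le\ell\le1$. Consider any true system with error $\delta$, any $\ell$-committed rule, any $\ell$-accurate planner, and any $\|x_0\|\le D$.*

*(a) If $F$ has maximal growth, the state converges to the goal with total cost at most $2d(x_0)+C\ell$. For every $\rho\in(0,1)$, it is within $\rho$ of the goal after at most*
$$\frac{2d(x_0)}{\ell}+2+\frac{\log(1/\rho)}{\log(1/(C\delta))}$$
*plans.*

*(b) For every $F$, the same holds if the plans at states with $\|x\|\le\ell^r/K$ are replaced by those of Lemma A.2(b).*

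*(c) A deviation trigger whose threshold, fixed or varying, never falls below $\epsilon$ is $\min\{1,\epsilon/(C\delta)\}$-committed. So (a) and (b) apply to it when $\epsilon\ge C\delta^{r/(r-1)}$.*

Theorems 3.1(a) and 3.2(a) concern the same class of planners, so the exponent $1/(r-1)$ is sharp. The next result shows that maximal growth is exactly the condition under which the planner can be a black box.

**Theorem 3.3** (Maximal growth is necessary). *Suppose that $F$ does not have maximal growth, and let $\delta,\ell,\eta>0$. There are a true system with error $\delta$, a state $x\ne0$, and a plan for $x$ of length at most $\min\{\ell/4,(1+\eta)d(x)\}$ whose complete execution returns to $x$. In particular, some $\ell$-accurate planner fails under every $\ell$-committed rule.*

### 3.2 A Commitment Guard for Adaptive Re-Planning

Choosing $\ell$ in Theorem 3.2 requires a bound on $\delta$. The following guard avoids this and can be placed on top of any trigger.

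**Algorithm 1** Guarded re-planning

1. Call the planner at the current state $x$ and store $\bar x\leftarrow x$.
2. Execute the plan. Ignore the trigger whenever $\|x\|>\|\bar x\|/2$.
3. When the trigger is accepted or the plan ends, return to step 1.

**Corollary 3.4.** *Suppose that $F$ has maximal growth, $\delta\le\delta_0$, and every plan has length at most $2d(x)$. For any trigger and any $\|x_0\|\le D$, Algorithm 1 converges to the goal with cost at most $C\|x_0\|^{1/r}$. After $j$ plans, the state has norm at most $2^{-j}\|x_0\|$.*

## 4 Analysis and Discussions

**The failure is not confined to isolated initial states.** Consider the nonholonomic integrator with state $(h,z)\in\mathbb R^2\times\mathbb R$. The true system is
$$\dot h=u,\qquad \dot z=\tfrac12(h_1u_2-h_2u_1)+\delta u_1,$$
and the model omits the last term.

**Theorem 4.1.** *For this system, let $\delta>0$ and use any optimal planner.*

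*(a) Use the period-$\ell$ rule with $0<\ell<2\delta$, or the threshold-$\epsilon$ rule with $0<\epsilon<4\delta^2/\pi$. There is a nonempty open set of initial states from which the states at re-planning times converge to a two-cycle that avoids the goal.*

*(b) For every $\alpha\in(0,1)$, the rule that executes the fraction $\alpha$ of each plan has a two-cycle that avoids the goal.*

*(c) The rule that executes each plan completely reaches the goal exactly, from every state, within two plans.*

Part (b) describes minimum-energy MPC with a fixed horizon and a terminal constraint. Executing 99% of each plan admits a cycle for every $\delta>0$.

**The safe threshold grows with the model error.** Halfway through a maneuver, the deviation from the prediction can be large compared with the offset being removed. Under maximal growth, most of it cancels by the end (Lemmas A.1 and A.2). A tight trigger interrupts the maneuver before this happens. Thus, for the systems studied here, a threshold that shrinks as the error grows moves in the unsafe direction. Theorem 3.2(c) shows that a floor of order $\delta^{r/(r-1)}$ is enough.

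**The effect comes from underactuation.** The proof of Theorem 3.2 needs the correction cost $C(\delta t)^{1/r}$ to be at most $t/4$, where $t$ is the executed length. For a fully actuated system, $r=1$, and this holds for all $t$ once $\delta$ is small.

## 5 Conclusion

For driftless underactuated systems with shortest-path planning, step-wise re-planning is not a safe reference. The shortest safe period has order $\delta^{1/(r-1)}$, and the growth of the Lie brackets decides whether the planner can be used as a black box. In this setting, reusing a plan can be necessary for convergence as well as cheaper.

## A Theoretical Analysis

### A.1 Notation and Standard Facts

All controls below have bounded length and start in a bounded set, so all trajectories lie in a fixed compact set. For a control $u$ of length $s$, Grönwall's inequality gives
$$\|\Phi^*_u(x)-\Phi_u(x)\|\le C\delta s,\tag{1}$$
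$$\|\Phi_u(x)-\Phi_u(y)-(x-y)\|\le Cs\|x-y\|.\tag{2}$$

For a word $I=(i_1,\dots,i_k)$, let $F_I=F_{i_1}\cdots F_{i_k}$ as a differential operator, and let
$$S_I(u)=\int_{t_1<\dots<t_k}u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt .$$
The *signature* $S(u)$ is the formal series with these coefficients and constant term $1$. We measure truncated series in the $\ell^1$ norm, and set
$$\sigma(u)=\sum_{1\le|I|<r}|S_I(u)|.$$
Let $\mathfrak g_k$ be the space of Lie polynomials of degree at most $k$. Let $\mathrm{ev}_x:\mathfrak g_k\to\mathbb R^n$ evaluate the corresponding vector field at $x$. Maximal growth says that $\mathrm{ev}_0$ is injective on $\mathfrak g_{r-1}$.

We use five published facts.

- **(F1)** Shortest paths exist, $d$ is a continuous metric, and $d(x,y)\le C\|x-y\|^{1/r}$ on compact sets (Bellaïche, 1996; Agrachev et al., 2020).
- **(F2)** For a concatenation, $S(uv)=S(u)S(v)$. The logarithm of $S(u)$, truncated at degree $k$, lies in $\mathfrak g_k$ (Chen, 1957).
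- **(F3)** If $\lambda\in\mathfrak g_j$ with $j\le r$ and $\|\lambda\|\le1$, then some control of length at most $C\|\lambda\|^{1/j}$ has signature $\exp\lambda$ through degree $r$. This is the ball–box theorem in the free nilpotent group (Bellaïche, 1996).
- **(F4)** For $e\notin\mathcal D$ there is a smooth function $\zeta$ near $0$ with $\zeta(0)=0$, $\partial_e\zeta(0)\ne0$, and $F_I\zeta(0)=0$ for $|I|<r$. It is a privileged coordinate of weight $r$ (Bellaïche, 1996).
- **(F5)** If $\mathrm{ev}_0$ is injective on $\mathfrak g_k$, the values $F_J\varphi(0)$ for $0\le|J|\le k$ can be prescribed arbitrarily by a smooth function $\varphi$ (Hörmander & Melin, 1978).

Let $y(t)$ be the model trajectory from $x$. Repeated use of the chain rule gives, for smooth $\varphi$,
$$\varphi(\Phi_u(x))=\varphi(x)+\sum_{1\le|I|<k}S_I(u)F_I\varphi(x)+\sum_{|I|=k}\int_{t_1<\dots<t_k}F_I\varphi(y(t_1))\,u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt.\tag{3}$$
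The last sum is $O(s^k)$. Let $\Lambda\in\mathfrak g_k$ be the truncated logarithm of $S(u)$. Through degree $k$ we have $S(u)=1+\Lambda+O(\|\Lambda\|^2)$, and $\|\Lambda\|\le Cs$. Hence (3), with $k+1$ in place of $k$ and $\varphi=\mathrm{id}$, gives
$$\Phi_u(x)-x=\mathrm{ev}_x\Lambda+O(\|\Lambda\|^2+s^{k+1}).\tag{4}$$

### A.2 Perturbation Analysis

Call a plan $u$ for $x$, of length $s$, *balanced* if $\sigma(u)+s^r\le K\|x\|$.

**Lemma A.1.** *Every control of length $s$ satisfies $\|\Phi_u^*(x)-\Phi_u(x)\|\le C\delta(\sigma(u)+s^r)$. Hence complete execution of a balanced plan for $x$ ends at a state of norm at most $CK\delta\|x\|$.*

*Proof.* Apply (3) with $k=r$ and $\varphi=\mathrm{id}$ to both systems and subtract. For $|I|\le r$, the function $F^*_I\,\mathrm{id}$ involves derivatives of $F^*$ of order at most $r-1$, so it differs from $F_I\,\mathrm{id}$ by at most $C\delta$. The terms with $|I|<r$ therefore contribute at most $C\delta\sigma(u)$. By (1), the integrands of the two remainders differ by at most $C\delta$, which contributes $C\delta s^r$. ∎

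**Lemma A.2.** *For $K$ large enough:*

*(a) If $F$ has maximal growth, every plan of length at most $2d(x)$ with $\|x\|\le\max\{D,1\}$ is balanced.*

*(b) For every $F$, each state with $\|x\|\le1/K$ has a balanced plan.*

*Proof.* (a) By (F1), $s^r\le C\|x\|$. For $x$ bounded away from $0$, the claim follows because $\sigma(u)$ is bounded. For small $x$, the map $\mathrm{ev}_x$ is uniformly injective on $\mathfrak g_{r-1}$. So (4) with $k=r-1$ gives
$$\|\Lambda\|\le C(\|x\|+\|\Lambda\|^2+s^r).$$
Since $\|\Lambda\|\le Cs$ is small, the quadratic term can be absorbed. Thus $\sigma(u)\le C\|\Lambda\|\le C\|x\|$.

(b) This construction follows Lafferriere & Sussmann (1993) and Morin & Samson (1999). Since $\mathrm{ev}_x$ maps $\mathfrak g_r$ onto $\mathbb R^n$, we can choose $\lambda\in\mathfrak g_r$ with $\mathrm{ev}_x\lambda=-x$ and $\|\lambda\|\le C\|x\|$. The control $v$ given by (F3) has length at most $C\|x\|^{1/r}$ and $\sigma(v)\le C\|x\|$. By (4), it ends at a state of norm at most $C\|x\|^{1+1/r}$.

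Repeat this step $J$ times, where $(1+1/r)^J\ge r$. The state then has norm at most $C\|x\|^r$, and by (F1) a shortest plan finishes with length at most $C\|x\|$. Each of the $J+1$ pieces has $\sigma\le C\|x\|$ and length at most $C\|x\|^{1/r}$. By (F2), so does their concatenation. ∎

The next lemma says that the shortest way to remove a small offset outside $\mathcal D$ is a maneuver whose width is comparable to its length.

**Lemma A.3.** *Fix a unit vector $e\notin\mathcal D$. For small $\tau>0$, let $u$ be a shortest plan for $\tau e$, let $s$ be its length, and let $H(t)=\int_0^tu$. Then, for a constant $c_0\in(0,1]$,*
$$cs^r\le\tau\le Cs^r,\qquad \omega:=\max_{t,t'}\|H(t)-H(t')\|\ge c_0s .$$

*Proof.* The first inequality is (F1). The reverse of $u$ takes $0$ to $\tau e$. Its iterated integrals of degree $r$ are at most $\omega s^{r-1}$ in absolute value, because the innermost integral is an increment of $H$. Apply (3) with $k=r+1$ to the function $\zeta$ from (F4). This gives
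$$c\tau\le|\zeta(\tau e)|\le C\omega s^{r-1}+Cs^{r+1}.$$
Since $\omega\le s$, we get $\tau\le Cs^r$. Since $\tau\ge cs^r$, we get $\omega\ge c_0s$ for small $s$. ∎

## B Technical Proof

### B.1 Proof of Theorem 3.1

Fix a unit vector $e\notin\mathcal D$, cyclic in part (b). By the choice of $\delta_0$, both $\ell$ and $\epsilon$ are as small as needed.

**(a) Choice of the maneuver.** Fix an integer $M\ge8/c_0$. By continuity of $d$, choose $q=\tau e$ with $d(q)=s:=M\ell$. Lemma A.3 gives $\tau\le C\ell^r$. Let $\gamma:[0,s]\to\mathbb R^n$ be a shortest model path from $q$ to $0$, with control $u$ and integral $H$.

Split $[0,s]$ into $M$ windows of length $\ell$. Over some interval, $H$ changes by at least $c_0M\ell$. Remove from this interval the incomplete windows at its ends, and the first and last windows of $[0,s]$. This changes the increment by at most $4\ell\le c_0M\ell/2$. Hence one of the remaining windows $[t_1,t_2]\subset[\ell,s-\ell]$ satisfies
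$$\|\Delta\|\ge c_0\ell/2,\qquad \Delta:=H(t_2)-H(t_1).$$
Let $v$ be the restriction of $u$ to this window, and set
$$x=\gamma(t_1),\qquad x'=\gamma(t_2)-q.$$
Since $F(0)$ has full column rank and $r\ge2$, we have $x'-x=F(0)\Delta+O(\ell^2)\neq0$.

**Choice of the true system.** For $p\in\mathbb R^n$, let $F^*=F+p\Delta^{\top}/\|\Delta\|^2$. Under the control $v$, the difference $E(t)$ between the true and model trajectories from $x$ satisfies
$$\dot E=O(\|E\|)+p\,\Delta^\top v/\|\Delta\|^2,\qquad E(0)=0 .$$
Thus $\|E(t)\|\le C\|p\|$, and $E(\ell)=p+\Psi(p)$ with $\Psi$ continuous and $\|\Psi(p)\|\le C\ell\|p\|$.

The map $p\mapsto-q-\Psi(p)$ sends the ball of radius $2\tau$ into itself. By Brouwer's theorem it has a fixed point, and for this $p$,
$$\Phi_v^*(x)=\gamma(t_2)-q=x'.$$
The model error is at most $2\tau/\|\Delta\|\le C\ell^{r-1}\le\delta$. The reverse of $v$ takes $x'$ back to $x$ in the true system.

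**Choice of the plans.** At $x$, use $u|_{[t_1,s]}$. This plan is optimal, has length at least $2\ell$, and begins with $v$.

At $x'$, first use the reverse of $u|_{[0,t_2]}$, which begins with the reverse of $v$. In the model it takes $\gamma(t_2)$ to $q$. By (2), it takes $x'$ to within $Cs\tau$ of $0$. Finish with a shortest plan. By (F1), the total length is at most
$$t_2+C(s\tau)^{1/r}\le t_2+C\ell^{1+1/r}.$$

This plan is nearly optimal. By (2), a shortest plan for $x'$ takes $x'+q=\gamma(t_2)$ to within $Cs\tau$ of $q$. Therefore
$$t_2=d(\gamma(t_2),q)\le d(x')+C\ell^{1+1/r}.$$
The excess length at $x'$ is thus at most $C\ell^{1+1/r}\le\ell/4$. Since $t_2\ge2\ell$, we also have $d(x')\ge\ell$.

Use optimal plans at all other states. The period-$\ell$ rule then alternates between $v$ and its reverse forever.

**(b)** If $e$ is cyclic, translation by $-q$ preserves the model. The reverse of $u|_{[0,t_2]}$ then takes $x'$ exactly to $0$ and is a shortest plan. This proves the first claim.

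For the threshold rule, take $q=\epsilon e$, with $\gamma,u,H,s$ as in Lemma A.3. Set
$$b=\frac{2\epsilon}{c_0s}\le C\epsilon^{1-1/r}\le\delta .$$
By Lemma A.3, there are a unit vector $a$ and times $t_a<t_b$ such that $G(t)=b\,a^\top H(t)$ satisfies $G(t_b)\le G(t_a)-2\epsilon$.

Let $t_2$ be the first time after $t_a$ with $G=G(t_a)-3\epsilon/2$. Let $t_1$ be the last time before $t_2$ with $G=G(t_a)-\epsilon/2$. Then $0<t_1<t_2<s$ and $G(t_1)-G(t_2)=\epsilon$. On $(t_1,t_2)$, the function $G$ lies strictly between these two values.

Let $F^*=F+b\,e\,a^\top$. Since $e$ is cyclic, under any control $w$ the true state minus the predicted state is exactly $b\,(a^\top\!\int w)\,e$. Define $x$, $x'$ and their optimal plans as before. The two states are nonzero, because $d(x)=s-t_1$ and $d(x')=t_2$. They are distinct, because $\|H(t_2)-H(t_1)\|\ge c_0s/2$ and
$$x'-x=F(0)\big(H(t_2)-H(t_1)\big)+O(s^2).$$

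From $x$, the deviation is $(G(t)-G(t_1))e$. Its norm first reaches $\epsilon$ at $t=t_2$, where the true state is $\gamma(t_2)-q=x'$. From $x'$, the parameter $t$ runs backward and the deviation is $(G(t)-G(t_2))e$. Its norm first reaches $\epsilon$ at $t=t_1$, where the true state is $\gamma(t_1)=x$. ∎

### B.2 Proof of Theorem 3.2 and Corollary 3.4

Let $B=\{\|x\|\le\ell^r/K\}$. In both (a) and (b), the plans used in $B$ are balanced by Lemma A.2. Consider a plan of length $s$ made at $x$. Suppose it is executed for length $t$ and leads to $x^+$.

*Case 1: $x\notin B$ and $t\ge\ell$.* The predicted state is at model distance at most $s-t$ from the goal. By (1) and (F1),
$$d(x^+)\le s-t+C(\delta t)^{1/r}\le d(x)+\frac\ell4-t+\frac t4\le d(x)-\frac t2 .$$
The second inequality uses $t^{r-1}\ge\ell^{r-1}\ge(4C)^r\delta$, which holds if the constant in the hypothesis on $\ell$ is large enough.

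*Case 2: $x\notin B$ and $t<\ell$.* The rule is committed, so the plan was completed. By (1), $\|x^+\|\le C\delta\ell\le\ell^r/K$, and so $x^+\in B$.

*Case 3: $x\in B$.* Here $s^r\le K\|x\|\le\ell^r$, so the plan is completed. By Lemma A.1, $\|x^+\|\le CK\delta\|x\|\le\|x\|/2$.

Until the state enters $B$, the value of $d$ at re-planning times decreases. Afterwards these states stay in $B$. So they remain in a fixed compact set, as the estimates require.

Case 1 occurs at most $2d(x_0)/\ell$ times, with total length at most $2d(x_0)$. Case 2 occurs at most once, with length at most $\ell$. The plans in Case 3 have total length at most $\ell\sum_{j\ge0}2^{-j/r}$, and each multiplies the norm by at most $CK\delta$. Their lengths tend to zero, so the whole trajectory converges. This proves (a) and (b).

By (1), the deviation cannot reach $\epsilon$ before length $\epsilon/(C\delta)$ has been executed. This proves (c).

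For Corollary 3.4, the norm at least halves between consecutive plans. If the trigger was accepted, this is enforced by the guard. If the plan ended, it follows from Lemmas A.1 and A.2(a). By (F1), plan number $j\ge0$ has length at most $C(2^{-j}\|x_0\|)^{1/r}$, and these lengths sum to at most $C\|x_0\|^{1/r}$. ∎

### B.3 Proof of Theorem 3.3

Let $j$ be the least integer for which $\mathrm{ev}_0$ is not injective on $\mathfrak g_j$. Then $2\le j\le r-1$. Choose $\lambda\in\mathfrak g_j$ with $\|\lambda\|=1$ and $\mathrm{ev}_0\lambda=0$.

Take $x=\tau e$ and a shortest plan $u$ of length $s$, as in Lemma A.3. We let $\tau\to0$. Set $\kappa=s^{j+1/2}$, and note that $\|x\|\le Cs^r\le Cs^{j+1}=o(\kappa)$.

**A loop that the model does not see.** By (F3), there is a control $v$ of length at most $C\kappa^{1/j}=o(s)$ whose signature is $\exp(\kappa\lambda)$ through degree $r$.

The vector field $\lambda$ vanishes at $0$, so $\lambda^k\,\mathrm{id}$ vanishes at $0$ for every $k\ge1$. Truncation at degree $r$ affects $\kappa^k\lambda^k$ only if $kj\ge r+1$. Hence (3) gives
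$$\|\Phi_v(0)\|\le C\kappa^{(r+1)/j}=o(\kappa).$$
Let $w$ be a balanced plan for $\Phi_v(0)$. It has length $o(s)$ and $\sigma(w)=o(\kappa)$. Thus both $u$ and $uvw$ are plans for $x$ of length $(1+o(1))s$.

**A large iterated integral.** Through degree $j$, (F2) gives
$$S(uvw)-S(u)=\kappa\lambda+o(\kappa).$$
So one of the two plans, which we call $u'$, has a truncated logarithm $\Lambda\in\mathfrak g_j$ with $\|\Lambda\|\ge c\kappa$.

Let $\Lambda^{(j)}$ be the part of $\Lambda$ of degree $j$. For small $x$, the map $\mathrm{ev}_x$ is uniformly injective on $\mathfrak g_{j-1}$. So (4) gives
$$\|\Lambda-\Lambda^{(j)}\|\le C\big(\|\Lambda^{(j)}\|+\|\Lambda\|^2+s^{j+1}\big).$$
The last two terms are $o(\|\Lambda\|)$. Hence $\|\Lambda^{(j)}\|\ge c\|\Lambda\|$, and some word $I=(I',i)$ of length $j$ has $|S_I(u')|\ge c\kappa$.

**A model error that sees it.** By (F5), there is a compactly supported smooth $\varphi$ with $F_{I'}\varphi(0)=1$ and $F_J\varphi(0)=0$ for all other words with $0\le|J|\le j-1$. There are finitely many choices of $I'$, so the derivatives of $\varphi$ are bounded independently of $\tau$.

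Let $y(t)$ be the model trajectory of $u'$ from $x$. By (3) and $\|x\|\le Cs^j$,
$$\varphi(y(t))=S_{I'}(u'|_{[0,t]})+O(s^j).$$
Hence $|\varphi(y(t))|\le Cs^{j-1}$ and $\int\varphi(y)u'_i\,dt=S_I(u')+O(s^{j+1})$.

For $\|p\|\le1$, let $F_i^*=F_i+\varphi p$, and leave the other columns unchanged. The deviation $E$ from $y$ satisfies $\dot E=O(\|E\|)+\varphi(y)u'_i\,p$, so $\|E\|\le C\|p\|s^j$. Since the model trajectory ends at $0$,
$$\Phi_{u'}^*(x)=S_I(u')\,p+O(\|p\|s^{j+1}).$$
Here $s^{j+1}=o(|S_I(u')|)$. As in Appendix B.1, Brouwer's theorem gives a vector $p$ with $\Phi^*_{u'}(x)=x$ and
$$\|p\|\le\frac{2\tau}{|S_I(u')|}\le Cs^{\,r-j-1/2}\to0 .$$
For small $\tau$, the model error is at most $\delta$ and the plan has length at most $\min\{\ell/4,(1+\eta)s\}$. For the last claim, take $\eta\le1$ and use optimal plans at all other states. ∎

### B.4 Proof of Theorem 4.1

We use the classical solution of Dido's problem (Agrachev et al., 2020). For $h\ne0$ and $z\neq0$, the unique shortest plan follows a circular arc from $h$ to $0$ that encloses area $|z|$ with its chord. The arc runs counterclockwise if $z<0$ and clockwise if $z>0$. The model error adds $\delta$ times the change in $h_1$ to $z$.

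**(a) The step map.** Describe one execution by a triple $(\Gamma,P,Q)$. Here $\Gamma$ is a circle of radius $R$ through $0$, the points $0,P,Q$ lie on it in counterclockwise order, and the executed arc joins $P$ and $Q$. The rule imposes one constraint: either the arc has length $\ell$, or $\delta(Q_1-P_1)=\epsilon$. Define the *defect*
$$g=\delta(Q_1-P_1)-\pi R^2 .$$

For $Y\in\Gamma$, let $A_+(Y)$ and $A_-(Y)$ be the areas that the chord $Y0$ cuts off with the counterclockwise and clockwise arcs from $Y$ to $0$. They sum to $\pi R^2$.

A counterclockwise execution starts at $(P,-A_+(P))$ and ends at $Q$ with true height
$$-A_+(Q)+\delta(Q_1-P_1)=A_-(Q)+g .$$
For small $g$, the next plan is therefore clockwise. It follows the circle through $0$ and $Q$ for which $A_-(Q)$ is larger by $g$. Likewise, a clockwise execution ends at $P$ with height $-A_+(P)-g$. The next plan is counterclockwise, on the circle through $0$ and $P$ for which $A_+(P)$ is larger by $g$.

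So each step keeps one endpoint and increases by $g$ the area $A$ cut off by the next plan. Every triple with $g=0$ is a two-cycle.

**A reference cycle.** Center $\Gamma$ at $(0,-R)$. Place $P$ and $Q$ symmetrically about its lowest point, so that their arc subtends an angle $2\beta$. Then $Q_1-P_1=2R\sin\beta$, and $g=0$ exactly when $R=(2\delta/\pi)\sin\beta$. In that case
$$\ell=\frac{4\delta}{\pi}\beta\sin\beta,\qquad\text{or}\qquad\epsilon=\frac{4\delta^2}{\pi}\sin^2\beta .$$
As $\beta$ ranges over $(0,\pi/2)$, these values cover the stated ranges. Along the arc from $P$ to $Q$, the coordinate $h_1$ has positive derivative. So, for all nearby triples, the threshold rule fires exactly at the far endpoint, and both step maps are smooth.

**Contraction of the defect.** Let $2\psi$ be the angle subtended by the whole next plan. At the reference triple, $\psi=(\pi+\beta)/2$. Set $\theta=-\cot\psi=\tan(\beta/2)>0$.

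When one endpoint is kept, $R\sin\psi$ is constant and $A=R^2(\psi-\sin\psi\cos\psi)$. Therefore
$$\frac{dR}{d\psi}=R\theta,\qquad\frac{dA}{d\psi}=2R^2(1+\psi\theta).$$

For the threshold rule, $Q_1-P_1$ is fixed, so $dg/d\psi=-2\pi R^2\theta$. For the period rule, the chord $PQ$ has length $2R\sin(\ell/2R)$. It is horizontal at the reference triple, so its rotation does not affect $Q_1-P_1$ to first order. This gives $dg/d\psi=-\pi R^2\theta(1+\beta\cot\beta)$.

In both cases, the new defect is $(\mu+o(1))g$ near the reference triple, where
$$\mu=1+\frac{dg}{dA}=1-\frac{\pi\theta\chi}{1+\psi\theta},\qquad \chi=1\ \text{ or }\ \chi=\frac{1+\beta\cot\beta}2 .$$
By reflection, the two kinds of step have the same $\mu$. Since $0<\chi\le1$ and $\psi>\pi/2$, we have $|\mu|<1$.

Thus, in a neighborhood of the reference triple, each step multiplies $|g|$ by at most some $\bar\mu<1$ and moves the triple by $O(|g|)$. A sequence that starts close enough stays in this neighborhood and converges to a triple with $g=0$. The triple depends continuously on the initial state, so this happens on an open set of initial states.

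**(b)** Use the reference triple with $\beta=\alpha\pi/(2-\alpha)\in(0,\pi)$ and $R=(2\delta/\pi)\sin\beta$. Then $g=0$ and $\psi=\pi/(2-\alpha)<\pi$. The arc $PQ$ is the fraction $\beta/\psi=\alpha$ of each of the two plans.

**(c)** The first plan ends with $h=0$. The second plan has zero net change in $h_1$, so the model error contributes nothing to it. ∎

## C Limitations

The results assume continuous time, no drift, reversible actions, exact state measurements, and a fixed smooth model error. Unilateral contact, as in real pushing, is not covered. The planner has no memory and plans all the way to the goal. The negative results do not apply to controllers that update the model or penalize changes to the previous plan.

Without a cyclic direction, Theorem 3.1 uses a planner that is slightly suboptimal at one state, and it makes no claim about deviation triggers. With a cyclic direction, it covers fixed thresholds but not the smoothed, varying threshold of AdaReP. An open set of failing initial states is proved only for the nonholonomic integrator.
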